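\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\IEL}{\mathsf{IEL}^{-}}
\newcommand{\Set}{\mathbf{Set}}
\newcommand{\Hom}{\operatorname{Hom}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\mS}{\mathbb{S}}
\newcommand{\mT}{\mathbb{T}}
\newcommand{\bind}{\mathbin{>\!\!\!>\!\!=}}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\bx}[3]{\mathsf{B}_{#1}(#2)\,\mathsf{in}\,#3}
\newcommand{\nt}{{\sim}}

\title{Intuitionistic belief and quadruple negation}
\author{Claude}
\date{Autonomous unpublished manuscript}

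\begin{document}
\maketitle

\begin{abstract}
The modality of the logic of intuitionistic belief $\IEL$ is interpreted in sets by an applicative functor, and normalization for its natural deduction has been proved by replacing that functor with a continuation monad. We ask how many monads are needed to represent a belief modality without loss. One is not enough. We prove that a finitary applicative functor on sets embeds into a composite of \emph{two} monads if and only if it preserves injections. Moreover, quadruple negation with answers in $\RR$ contains every such functor that has an injective unit and is countable on finite sets. The proof rests on the semisimplicity of the rational generic representations of a finite field. For monads that preserve finite sets, in contrast, the composites of $n$ monads form a strict hierarchy. Finally, quadruple negation and its restriction to non-empty sets together distinguish all deductions that are not equal modulo $\beta\eta$ and the modal conversions.
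\end{abstract}

\section*{Introduction}

Artemov and Protopopescu \cite{artemov} read belief as the outcome of a verification. Their logic adds to intuitionistic propositional logic the scheme $\mathsf K$ and co-reflection $A\to\Box A$. When proofs are read as programs, these principles are the two operations of an \emph{applicative functor} \cite{applicative}. Perini Brogi \cite{chl,analytic} has developed a natural deduction system $\IEL$ with a single modal rule, together with a categorical semantics whose instances in sets are exactly the applicative functors.

Normalization is obtained in \cite{analytic} through a CPS translation, in which $\nt A$ abbreviates $A\to q$ for a fixed atom $q$. There is a discrepancy in its modal case. The clauses for types are $\overline A=\nt\nt A^\circ$ and $(\Box A)^\circ=\nt\nt\overline A$, so that belief becomes a \emph{quadruple} negation:
\[
\overline{\Box A}=\nt\nt\nt\nt\overline A .
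\]
The clause for terms, and the derivation that types it, use only the \emph{double} negation $\nt\nt\overline A$, as in \cite{kakutani,chl}. The two formulas are interderivable, so provability does not see the difference. Each of them carries a belief modality. The shorter one is a monad, and the longer one is a composite of two monads.

This suggests a question about identity of proofs. Every monad is applicative, and applicative functors compose. Does every belief modality arise inside a composite of monads, and \textbf{how many monads are needed}? We use ``inside'' in the strict sense of an injective natural transformation that commutes with $\Box$-introduction. Such a map must respect every equation that holds in the given modality, and it may create no new one.

A single monad fails for elementary reasons. Since each further layer can hold operations that are incompatible with those of the other layers, one might expect an infinite hierarchy. We show that, for finitary functors, the hierarchy \textbf{collapses at the second level}, and that the collapse requires infinite sets. Precisely, we prove the following, for functors on sets.

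\begin{itemize}
\item A finitary applicative functor embeds into a composite of two monads iff it preserves injections (Theorem~\ref{main}). This condition only concerns the value at the empty set.
\item If its unit is also injective, both monads can be taken to be one and the same continuation monad. For functors that are countable on finite sets, the answer set $\RR$ always works. Thus quadruple negation is \textbf{universal} for this class (Theorem~\ref{main} and Corollary~\ref{universal}).
\item Among monads that preserve finite sets, for every $n$ some composite of $n+1$ monads embeds into no composite of $n$ monads (Theorem~\ref{hierarchy}).
\item Two fixed models, quadruple negation and its restriction to non-empty sets, are jointly complete for equality of $\IEL$-deductions modulo $\beta\eta$ and the modal conversions (Theorem~\ref{complete}).
\end{itemize}

Section~\ref{sec1} recalls the calculus and its models. Section~\ref{sec2} constructs the embedding, using a theorem of Kuhn and Kov\'acs from representation theory. Section~\ref{sec3} treats finite monads, and Section~\ref{sec4} returns to deductions. Earlier representation theorems and the remaining questions are discussed at the end.

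\section{System $\IEL$ and its models}\label{sec1}

\subsection{Modal $\lambda$-calculus}

Formulas are built from atoms and $\bot$ by $\wedge,\vee,\to,\Box$. Deductions are written as typed $\lambda$-terms. As in \cite{analytic}, $\mathsf C$ and $\mathsf E$ denote the eliminations of $\vee$ and $\bot$, and the modal rule is, for $n\geq 0$,
\[
\frac{\Gamma\vdash t_1:\Box A_1\quad\cdots\quad\Gamma\vdash t_n:\Box A_n\qquad \Gamma,x_1:A_1,\dots,x_n:A_n\vdash s:B}
{\Gamma\vdash \bx{x_1,\dots,x_n}{t_1,\dots,t_n}{s}:\Box B}.
\]
We write $\equiv$ for the least congruence containing the $\beta\eta$-equations of bicartesian closed categories and the modal conversions
\begin{align*}
\bx{\vec x,y,\vec z}{\vec t,(\bx{\vec w}{\vec u}{r}),\vec v}{s}
&\equiv \bx{\vec x,\vec w,\vec z}{\vec t,\vec u,\vec v}{s[y:=r]},\\
\bx{x}{t}{x}&\equiv t .
\end{align*}
The permutations and $\bot$-conversions of \cite{analytic} follow from these equations.

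\subsection{Applicative functors}

We put $1=\{*\}$ and $2=\{0,1\}$, and we suppress the associativity and unit bijections of cartesian products.

\begin{definition}
An \emph{applicative functor} is a functor $F:\Set\to\Set$ with natural maps $\eta:X\to FX$ and $\otimes:FX\times FY\to F(X\times Y)$ such that $\otimes$ is associative and
\[
\eta(x)\otimes v=F(y\mapsto(x,y))(v),\qquad u\otimes\eta(y)=F(x\mapsto(x,y))(u).
\]
A \emph{morphism} is a natural transformation preserving $\eta$ and $\otimes$. An \emph{embedding} is a morphism all of whose components are injective.
\end{definition}

These are the ways of making $\Set$ into an $\IEL$-category in the sense of \cite{chl,analytic}. Given sets for the atoms, one puts $\sem{\Box A}=F\sem A$ and
\[
\sem{\bx{\vec x}{\vec t\,}{s}}\rho
=F\bigl(\vec a\mapsto\sem s(\rho,\vec a)\bigr)\bigl(\sem{t_1}\rho\otimes\dots\otimes\sem{t_n}\rho\bigr),
\]
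where the empty product is $\eta(*)$. This interpretation is sound for $\equiv$.

A monad is applicative, with $u\otimes v=u\bind(x\mapsto v\bind(y\mapsto\eta(x,y)))$. The composite $FG$ of two applicative functors is applicative, with
\[
\eta=\eta^F\eta^G,\qquad u\otimes v=F(\otimes^G)(u\otimes^F v).
\]
Composites always carry this structure, and no distributive law is assumed. Morphisms $F\to F'$ and $G\to G'$ induce a morphism $FG\to F'G'$. In particular, the units induce morphisms $F\to FG$ and $G\to FG$.

The continuation monad with answers in $W$ is $K_WX=W^{W^X}$. By \emph{quadruple negation} we mean $K_WK_W$. It interprets the modal rule by the term
\[
\lambda k.\,t_1\Bigl(\lambda m_1.\cdots t_n\bigl(\lambda m_n.\,
k(\lambda h.\,m_1(\lambda x_1.\cdots m_n(\lambda x_n.\,hs)\cdots))\bigr)\cdots\Bigr).
\]

The set $F1$ is a monoid under $\otimes$, and it acts on each $FX$ from both sides. The \emph{shape} of $u\in FX$ is its image $|u|\in F1$ along the map $X\to 1$. Clearly $|u\otimes v|=|u||v|$.

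\begin{definition}
An applicative functor $F$ is
\begin{itemize}
\item \emph{finitary} if every element of $FX$ comes from $FX_0$ for some finite $X_0\subseteq X$;
\item \emph{finite} if $FX$ is finite whenever $X$ is;
\item \emph{non-degenerate} if $\eta(0)\neq\eta(1)$ in $F2$, or equivalently if every $\eta_X$ is injective.
\end{itemize}
\end{definition}

Injections with non-empty domain have retractions. Hence $F$ preserves injections iff $F\varnothing\to F1$ is injective.

\begin{lemma}\label{basic}
\begin{enumerate}
\item An applicative functor that embeds into a composite of monads preserves injections.
\item A degenerate applicative functor that preserves injections embeds into a composite of two monads.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Let $T$ be a monad. If $T\varnothing$ is non-empty, any of its elements determines an algebra map $T1\to T\varnothing$, which retracts $T\varnothing\to T1$. So monads preserve injections. This property passes to composites and to subfunctors.

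(2) Given $x_0\in X$, define $h:X\times2\to X$ by $h(x,0)=x$ and $h(x,1)=x_0$. Then
\[
u=Fh(u\otimes\eta(0))=Fh(u\otimes\eta(1))=F(*\mapsto x_0)(|u|).
\]
Thus $u\mapsto|u|$ is injective for non-empty $X$, and it is injective for $X=\varnothing$ by hypothesis. It embeds $F$ into the constant functor at the monoid $F1$. That functor is the composite of the writer monad $F1\times(-)$ with the terminal monad.
\end{proof}

A single monad already loses information about deductions.

\begin{example}\label{one}
In the context $z:\Box\bot,\ y:\Box q$, consider the deductions $z$ and $\bx{x,w}{z,y}{x}$ of $\Box\bot$. In a monad $T$ both denote $z\bind f$, where $f$ is the unique map $\varnothing\to T\varnothing$. In the constant applicative functor at $(\mathbb N,+)$ they denote $z$ and $z+y$. So they are not related by $\equiv$, although every monad on $\Set$ identifies them.
\end{example}

\section{Embedding into two monads}\label{sec2}

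Throughout this section $\kappa$ is an infinite cardinal. We write $\QQ[Z]$ for the rational vector space with basis $Z$.

The plan is the one by which an algebra is represented by matrices: we let $F$ act on a module, show that the module is free, and read off the coefficients. Here the module is a functor, and a coefficient consists of a rational number and a linear map over $\FF_2$. The outer monad will hold the former and the inner monad the latter.

\subsection{The two monads}

Let $J=\{1,2,3,\dots\}\times\kappa$, and put $V_j=\FF_2^{\,n}$ for $j=(n,\alpha)$. Let $U$ be an $\FF_2$-vector space of countably infinite dimension, and let $R$ be its ring of endomorphisms.

\begin{definition}
The monad $\mT$ sends $X$ to the free left $R$-module on $X$. Its applicative structure is
\[
\eta(x)=1\cdot x,\qquad
\Bigl(\sum_x r_x\cdot x\Bigr)\otimes\Bigl(\sum_y r'_y\cdot y\Bigr)=\sum_{x,y}r_xr'_y\cdot(x,y).
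\]
The monad $\mS$ is obtained by adding a state in $J$ to the monad $\QQ[-]$. Thus $\mS Z=\QQ[J\times Z]^J$, with $\eta(z)(j)=(j,z)$ and
\[
(s\bind f)(j)=\sum_i c_i\,f(z_i)(j_i)\qquad\text{when}\qquad s(j)=\sum_i c_i\,(j_i,z_i).
\]
\end{definition}

The reason for taking $U$ infinite-dimensional is that rectangular matrices of all sizes then fit into $R$, with every identity matrix becoming $1$.

\begin{lemma}\label{square}
For $j,j'\in J$ there are injective additive maps $\Hom(V_{j'},V_j)\to R$, written $b\mapsto b^\sharp$, such that $(bb')^\sharp=b^\sharp b'^\sharp$ and, for $j=j'$, $\mathrm{id}^\sharp=1$.
\end{lemma}
\begin{proof}
Each $V_j$ is non-zero and finite-dimensional, so we can choose isomorphisms $\theta_j:V_j\otimes_{\FF_2}U\to U$. Put $b^\sharp=\theta_j\circ(b\otimes_{\FF_2}\mathrm{id}_U)\circ\theta_{j'}^{-1}$.
\end{proof}

\begin{lemma}\label{cont}
If $|W|=2^\kappa$, then $\mS\mT$ embeds into $K_WK_W$.
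\end{lemma}
\begin{proof}
For any monad $T$, an algebra structure $\alpha:TW\to W$ gives a monad morphism $T\to K_W$, namely $t\mapsto(k\mapsto\alpha(Tk(t)))$; see \cite{kock}. Suppose that $W=TI$ is a free algebra, with $I$ infinite, and that any two elements of any $TX$ come from a subset $X_0\subseteq X$ of size at most $|I|$. Choose $f:X\to I$ injective on $X_0$. At $k=\eta\circ f$ the morphism returns $Tf(t)$, and this separates the two elements if they are distinct. So the morphism is injective.

This applies to $\mS$ with $I=\kappa$ and to $\mT$ with $I=2^\kappa$. Both free algebras have cardinality $2^\kappa$, so both monads embed into $K_W$. Since $K_W$ preserves injections, the composite $\mS\mT\to K_W\mT\to K_WK_W$ is an embedding.
\end{proof}

\subsection{A free module}

Let $\mathcal V$ be the category of finite-dimensional $\FF_2$-vector spaces. Let $\mathcal R$ be the abelian category of all functors from $\mathcal V$ to $\QQ$-vector spaces; no additivity is required of them. The following result, which builds on Kov\'acs \cite{kovacs}, is the only deep fact used in this section.

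\begin{theorem}[Kuhn {\cite[Theorem 1.1 and Corollary 1.3]{kuhn}}]\label{kuhnthm}
The category $\mathcal R$ is equivalent to the product, over $n\ge0$, of the categories of $\QQ[GL_n(\FF_2)]$-modules. In particular, all its monomorphisms and epimorphisms split.
\end{theorem}

Until Proposition~\ref{finitepart}, let $F$ be a non-degenerate applicative functor that preserves injections and has $|FX|\le\kappa$ for finite $X$. Define two objects of $\mathcal R$ by
\[
P(V)=\bigoplus_{j\in J}\QQ[\Hom(V_j,V)],\qquad
\Sigma(V)=\bigoplus_{j\in J}\QQ[F\Hom(V_j,V)].
\]
Here $F$ is applied to the finite set $\Hom(V_j,V)$. We write basis elements as pairs $(j,a)$ and $(j,\sigma)$.

\begin{lemma}\label{free}
$\Sigma\cong P$ in $\mathcal R$.
\end{lemma}
\begin{proof}
Since $F$ is non-degenerate, $\eta$ induces a monomorphism $P\to\Sigma$.

There is also an epimorphism $P\to\Sigma$. By the Yoneda lemma, a map out of the summand of $P$ with index $(n,\alpha)$ is given by an element of $\Sigma(\FF_2^{\,n})$. This set has at most $\kappa$ elements, so we can list all of them as $\alpha$ varies. The resulting map is surjective at every non-zero space. It is then surjective at the zero space, which is a retract of $\FF_2$.

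By Theorem~\ref{kuhnthm}, $\Sigma\cong P\oplus C$ and $P\cong\Sigma\oplus C'$ for some $C,C'$. As $\kappa$ is infinite, $P\cong P\oplus P$ and $\Sigma\cong\Sigma\oplus\Sigma$. The usual swindle now gives
\[
\Sigma\cong P\oplus P\oplus C\cong P\oplus\Sigma\cong\Sigma\oplus\Sigma\oplus C'\cong P.\qedhere
\]
\end{proof}

Next we let $F$ act on $\Sigma$. For a finite set $X$, a linear map $a:V_j\to V^X$ is a family of linear maps $a_x:V_j\to V$. Put $\mathrm{ev}(a,x)=a_x$. For $u\in FX$ define a $\QQ$-linear map
\[
\widehat u_V:\Sigma(V^X)\to\Sigma(V),\qquad (j,\sigma)\mapsto\bigl(j,F(\mathrm{ev})(\sigma\otimes u)\bigr).
\]
It is natural in $V\in\mathcal V$.

\begin{lemma}\label{action}
Let $X,Y$ be finite, $x\in X$, $f:X\to Y$, $u\in FX$ and $v\in FY$. Then:
\begin{enumerate}
\item $\widehat{\eta(x)}_V=\Sigma(\mathrm{pr}_x)$;
\item $\widehat{Ff(u)}_V=\widehat u_V\circ\Sigma(V^f)$, where $V^f:V^Y\to V^X$ is precomposition with $f$;
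\item $\widehat{u\otimes v}_V=\widehat v_V\circ\widehat u_{V^Y}$, where $V^{X\times Y}$ is identified with $(V^Y)^X$;
\item $\widehat u$ determines $u$.
\end{enumerate}
\end{lemma}
\begin{proof}
Evaluated at $(j,\sigma)$, the first three claims are instances of the unit law, of the naturality of $\otimes$, and of its naturality and associativity. For the last one, choose an injection $\iota:X\to V$ into some $V\in\mathcal V$, and choose $j$ with $V_j=\FF_2$. Then $\iota\in V^X=\Hom(V_j,V^X)$, and $\widehat u_V(j,\eta(\iota))=(j,F\iota(u))$. The map $F\iota$ is injective.
\end{proof}

We transport the maps $\widehat u_V$ along a fixed isomorphism $\Sigma\cong P$. Since the isomorphism is natural, \emph{Lemma~\ref{action} remains true with $P$ in place of $\Sigma$}. From now on $\widehat u_V:P(V^X)\to P(V)$.

\subsection{The embedding theorem}

\begin{lemma}\label{expansion}
For finite $X$, $u\in FX$ and $j\in J$ there is a unique element
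\[
\sum_i c_i\,(j_i,b^i)\in P(V_j^X),\qquad b^i=(b^i_x:V_{j_i}\to V_j)_{x\in X},
\]
such that, for all $V$ and all $a:V_j\to V^X$,
\begin{equation}\label{exp}
\widehat u_V(j,a)=\sum_i c_i\,\Bigl(j_i,\sum_{x\in X}a_xb^i_x\Bigr).
\end{equation}
\end{lemma}
\begin{proof}
Let $\delta:V_j\to(V_j^X)^X$ have as components the inclusions $\delta_x:V_j\to V_j^X$. For $a=\delta$, equation \eqref{exp} says that the element must be $\widehat u(j,\delta)$. Conversely, given $a$, let $g:V_j^X\to V$ send $(v_x)_x$ to $\sum_x a_x(v_x)$. Then $a=g^X\circ\delta$. Naturality gives $\widehat u(j,a)=P(g)(\widehat u(j,\delta))$, which is \eqref{exp}.
\end{proof}

We call this element the \emph{expansion} of $u$ at $j$. Note that the outer sum in \eqref{exp} is taken over $\QQ$ and the inner one over $\FF_2$. Define $\varphi_X:FX\to\mS\mT X$ by
\[
\varphi_X(u)(j)=\sum_i c_i\,\Bigl(j_i,\sum_{x\in X}(b^i_x)^\sharp\cdot x\Bigr).
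\]

\begin{proposition}\label{finitepart}
The maps $\varphi_X$, for finite $X$, are natural and injective, and they preserve $\eta$ and $\otimes$.
\end{proposition}
\begin{proof}
We compute expansions from Lemma~\ref{action} and their uniqueness, and then apply Lemma~\ref{square}.

\emph{Unit.} We have $\widehat{\eta(x)}(j,a)=(j,a_x)$. So the expansion is $(j,b)$, where $b_x=\mathrm{id}$ and the other components vanish. Hence $\varphi(\eta(x))(j)=(j,1\cdot x)$, as required.

\emph{Naturality.} For $f:X\to Y$ and $a:V_j\to V^Y$,
\[
\widehat{Ff(u)}(j,a)=\sum_i c_i\,\Bigl(j_i,\sum_{y}a_y\sum_{f(x)=y}b^i_x\Bigr).
\]
So the expansion of $Ff(u)$ is obtained by summing the $b^i_x$ over the fibres of $f$. As $\sharp$ is additive, $\varphi(Ff(u))=\mS\mT f(\varphi(u))$.

\emph{Product.} Let $\sum_l d_{il}\,(j_{il},e^{il})$ be the expansion of $v\in FY$ at $j_i$. Applying \eqref{exp} twice,
\[
\widehat{u\otimes v}(j,a)=\sum_{i,l}c_id_{il}\,\Bigl(j_{il},\sum_{x,y}a_{x,y}\,b^i_x\,e^{il}_y\Bigr).
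\]
As $\sharp$ is multiplicative,
\[
\varphi(u\otimes v)(j)=\sum_{i,l}c_id_{il}\,\Bigl(j_{il},\ \Bigl(\sum_x(b^i_x)^\sharp\cdot x\Bigr)\otimes\Bigl(\sum_y(e^{il}_y)^\sharp\cdot y\Bigr)\Bigr).
\]
This is $(\varphi(u)\otimes\varphi(v))(j)$, by the definition of the product in $\mS\mT$.

\emph{Injectivity.} As $\sharp$ is injective, $\varphi(u)$ determines all the expansions of $u$. These determine $\widehat u$, and hence $u$.
\end{proof}

We can now prove the main result.

\begin{theorem}[Two monads suffice]\label{main}
Let $F$ be a finitary applicative functor on $\Set$.
\begin{enumerate}
\item $F$ embeds into a composite of two monads if and only if it preserves injections.
\item Suppose that $F$ preserves injections and is non-degenerate, and that $|FX|\le\kappa$ for finite $X$, with $\kappa$ infinite. Then $F$ embeds into $K_WK_W$ for any set $W$ of cardinality $2^\kappa$.
\end{enumerate}
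\end{theorem}
\begin{proof}
(2) Each $FX$ is the directed union of the sets $FX_0$, for $X_0\subseteq X$ finite. So the maps of Proposition~\ref{finitepart} extend uniquely to a natural transformation $F\to\mS\mT$. Any two elements come from a common finite subset, and $\mS\mT$ preserves injections, so the extension is injective. It preserves $\eta$ and $\otimes$ because each instance of these equations comes from finite subsets. Now compose with the embedding of Lemma~\ref{cont}.

(1) Necessity and the degenerate case are Lemma~\ref{basic}. Otherwise apply (2) with $\kappa$ large enough.
\end{proof}

In particular, a composite of any finite number of finitary monads embeds into a composite of two monads. The theorem also determines the laws of quadruple negation. Consider the many-sorted language with a sort $FX$ for each finite $X$, and with symbols for $\otimes$, the elements $\eta(x)$ and the maps $Ff$.

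\begin{corollary}\label{universal}
A universal sentence of this language holds in $K_\RR K_\RR$ iff it holds in every non-degenerate applicative functor that preserves injections, finitary or not.
\end{corollary}
\begin{proof}
The functor $K_\RR K_\RR$ belongs to that class. Conversely, let $u_1,\dots,u_m$ falsify the sentence in a member $F$ of the class. The elements $Ff(u_{i_1}\otimes\dots\otimes u_{i_k})$, for $k\ge0$, form a finitary applicative subfunctor that is countable on finite sets. It embeds into $K_\RR K_\RR$ by Theorem~\ref{main}, so the sentence fails there too.
\end{proof}

\section{Finite monads}\label{sec3}

The monads $\mS$ and $\mT$ take infinite values even when $F$ is finite. We now show that this is unavoidable. The invariant will be the number of commuting fair coins of different characteristics.

\subsection{Coins}

An element $u\in FX$ is \emph{affine} if $|u|=\eta(*)$. The affine elements form an applicative subfunctor $F_{\mathrm a}$, which is a submonad when $F$ is a monad. We call $F$ affine if $F=F_{\mathrm a}$. In that case $u$ and $v$ are the \emph{marginals} of $u\otimes v$, that is, its images under the two projections; in particular $\otimes$ is injective. Two elements $u,v$ \emph{commute} if $F(\mathrm{swap})(u\otimes v)=v\otimes u$.

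\begin{definition}
Let $p$ be an odd prime. A \emph{$p$-coin} is an affine element $u\in F2$ such that
\[
Ff(u^{\otimes N})=Fg(u^{\otimes N})
\]
whenever $Y$ is finite and $f,g:2^N\to Y$ satisfy $|f^{-1}(y)|\equiv|g^{-1}(y)|\pmod p$ for all $y$. It is a \emph{weak} $p$-coin if this is only required for $Y=2$.
\end{definition}

For a coin, $u^{\otimes N}$ is invariant under every permutation of the set $2^N$. In particular $u$ commutes with itself. Morphisms preserve coins and commutation, and embeddings also reflect them. In the monad $L_p$ of $\FF_p$-vector spaces, $\frac12\eta(0)+\frac12\eta(1)$ is a $p$-coin.

\begin{lemma}\label{eh}
If a monad $T$ has a weak $p$-coin $v$ and a weak $p'$-coin $w$ that commute, with $p\ne p'$, then $T$ is degenerate.
\end{lemma}
\begin{proof}
The elements $v,w$ define binary operations $\circ,\bullet$ on the algebra $T2$. These are idempotent and commutative, and they satisfy the interchange law. As in the Eckmann--Hilton argument,
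\[
x\bullet y=(x\bullet y)\circ(y\bullet x)=(x\circ y)\bullet(y\circ x)=x\circ y .
\]
Taking $x=\eta(0)$ and $y=\eta(1)$ gives $v=w$.

Let $2^N\ge pp'$, and write $c(r)=Tf(v^{\otimes N})$ for any $f:2^N\to2$ that takes the value $1$ exactly $r$ times. Choose $0\le r<pp'$ with $r\equiv0\pmod p$ and $r\equiv2^N\pmod{p'}$. Then $\eta(0)=c(0)=c(r)=c(2^N)=\eta(1)$.
\end{proof}

A coin in a composite need not come from any one factor, so this lemma does not yet bound the number of coins. The next two lemmas bridge the gap.

\subsection{Removing one layer}

\begin{lemma}\label{affine}
Let $T$ be a finite non-degenerate monad and $G$ a finite applicative functor. There are a finite non-degenerate affine monad $H$ and a morphism $(TG)_{\mathrm a}\to HG_{\mathrm a}$.
\end{lemma}
\begin{proof}
Let $D$ be the group of units of the monoid $G1$. Since $G1$ is finite, a product belongs to $D$ only if both factors do. Let
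\[
T'Z=T(\{\mathsf{fail}\}+D\times Z)^D
\]
be the monad obtained from $T$ by adding an exception and a state in $D$. For $\gamma\in D$ and $t\in GX$ put
\[
h_\gamma(t)=\begin{cases}\bigl(\gamma|t|,\ \gamma\, t\,(\gamma|t|)^{-1}\bigr)\in D\times G_{\mathrm a}X&\text{if }|t|\in D,\\ \mathsf{fail}&\text{otherwise.}\end{cases}
\]
Define $\psi:(TG)_{\mathrm a}\to T'G_{\mathrm a}$ by $\psi(s)(\gamma)=T(h_\gamma)(s)$. This map is natural and preserves $\eta$.

For products, suppose first that $|t|,|t'|\in D$, and let $\gamma'=\gamma|t|$ and $\gamma''=\gamma'|t'|$. Then
\[
h_\gamma(t\otimes t')=\bigl(\gamma'',\ (\gamma\,t\,\gamma'^{-1})\otimes(\gamma'\,t'\,\gamma''^{-1})\bigr).
\]
In all other cases $h_\gamma(t\otimes t')=\mathsf{fail}$. Thus the expressions for $\psi(s\otimes s')$ and $\psi(s)\otimes\psi(s')$ differ in one respect only. When $s$ returns an element $t$ with $|t|\notin D$, the former runs $s'$ and discards its result, while the latter skips $s'$. These agree, because $s'$ is affine in $TG$ and so its image in $T1$ is $\eta(*)$.

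Hence $\psi$ is a morphism, and its values are affine. As $G_{\mathrm a}1$ is a singleton, they lie in $HG_{\mathrm a}$ for $H=T'_{\mathrm a}$. This monad is finite and non-degenerate because $T$ is.
\end{proof}

\begin{lemma}\label{layer}
Let $H$ be a finite non-degenerate affine monad, $G$ a finite affine applicative functor, and $\Pi$ a finite set of odd primes. If $HG$ has pairwise commuting $p$-coins $u_p$ for $p\in\Pi$, then $G$ has pairwise commuting $p$-coins for all but at most one $p\in\Pi$.
\end{lemma}
\begin{proof}
\emph{Step 1: a minimal algebra.} Regard $u_p\in H(G2)$ as the operation $k\mapsto u_p\bind k$ on $H2$, whose arity is the finite set $G2$. It is idempotent, since $H$ is affine. Taking marginals in $G$ shows that the $u_p$ commute in $H$, with each other and with themselves. So these operations commute as well.

Choose a minimal subset $W\subseteq H2$ that has at least two elements and is closed under them. The elements of $H$ whose operations preserve $W$ form a submonad, and restriction to $W$ is a monad morphism from it to $K_W$. We thus obtain commuting coins $\omega_p\in K_W(G2)$ of $K_WG$, which are commuting idempotent operations on $W$.

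Fix all arguments of $\omega_p$ except one. By idempotence and commutation, the resulting map is an endomorphism of the algebra $(W,(\omega_{p'})_{p'})$. Its image is a subalgebra. By minimality and finiteness, the map is constant or bijective.

\emph{Step 2: supports.} The \emph{support} of an operation of finite arity is the set of arguments on which it depends. Let $Z_p\subseteq G2$ be the support of $\omega_p$; it is non-empty by idempotence. Write $\boxtimes$ for the product of $K_W$, so that $(\omega\boxtimes\omega')(k)=\omega(z\mapsto\omega'(k(z,-)))$.

The support of $\omega_{p_1}\boxtimes\dots\boxtimes\omega_{p_N}$ is $Z_{p_1}\times\dots\times Z_{p_N}$. It is clearly contained in this set. Conversely, for each $(z_1,\dots,z_N)$ in the set, the other arguments can be fixed so as to give a bijection of $W$. Indeed, fix the rest of the row $k(z_1,-)$ as provided by induction on $N$. Make the other rows constant, with values for which $\omega_{p_1}$ is bijective in its argument $z_1$. By idempotence the result is a composite of two bijections.

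Since $\otimes$ is injective in $G$, the element $\omega_{p_1}\otimes\dots\otimes\omega_{p_N}\in K_W(G(2^N))$ has support
\[
\{a_1\otimes\dots\otimes a_N: a_i\in Z_{p_i}\}.
\]
The symmetries of the coins preserve supports. Comparing marginals, we obtain:
\begin{itemize}
\item[(a)] every element of $Z_p$ commutes with every element of $Z_{p'}$, also when $p=p'$;
\item[(b)] if $a_1,\dots,a_N\in Z_p$ and $\pi$ is a permutation of $2^N$, then $G\pi(a_1\otimes\dots\otimes a_N)$ is the product of its $N$ marginals, and these lie in $Z_p$.
\end{itemize}

\emph{Step 3: an ideal.} Fix $p$ with $|Z_p|>1$, and write $Z=Z_p$. We identify $2$ with $\FF_2$. Let $\mathcal B$ be the free Boolean ring on variables $x_{a,l}$, for $a\in Z$ and $l\in\mathbb N$. If $f\in\mathcal B$ is a function of the distinct variables $x_{a_1,l_1},\dots,x_{a_N,l_N}$, put
\[
[f]=Gf(\mathbf a)\in G2,\qquad\text{where }\mathbf a=a_1\otimes\dots\otimes a_N .
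\]
By (a) and affineness, $[f]$ does not depend on the chosen list of variables. For $b\in Z$ put $f\triangleright b=G(+)([f]\otimes b)$.

Apply (b) to the permutation $\tau_f(\vec x,y)=(\vec x,y+f(\vec x))$. It gives $f\triangleright b\in Z$ and
\[
G\tau_f(\mathbf a\otimes b)=\mathbf a\otimes(f\triangleright b).
\]
Since $\tau_f\tau_g=\tau_{f+g}$, the operation $\triangleright$ is an action of $(\mathcal B,+)$ on $Z$. Let $I$ be its kernel. Note that $[f]=[g]$ implies $f+g\in I$.

We claim that $I$ is an ideal. Let $f\in I$ and $g\in\mathcal B$, written in the same variables, and consider the involutions
\[
\tau(\vec x,y,z)=(\vec x,y+f(\vec x),z),\qquad \sigma(\vec x,y,z)=(\vec x,y,z+g(\vec x)y).
\]
By (b), both act on the set $\{\mathbf a\otimes b\otimes b':b,b'\in Z\}$, and $\tau$ acts trivially. Hence $\sigma\tau\sigma\tau$ acts trivially. But
\[
\sigma\tau\sigma\tau(\vec x,y,z)=(\vec x,y,z+f(\vec x)g(\vec x)).
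\]
Taking the last marginal gives $(fg)\triangleright b'=b'$, as claimed.

The ideal $I$ is proper. Otherwise every variable would act trivially, so $G(+)(a\otimes b)=b$ for all $a,b\in Z$. By (a) the left side is symmetric in $a$ and $b$, contradicting $|Z|>1$.

\emph{Step 4: a weak coin in the outer monad.} Choose a ring homomorphism $\chi:\mathcal B\to\FF_2$ that vanishes on $I$. Since $\chi(f)$ depends only on $[f]$, there is a map $c:G2\to2$ with $c([f])=\chi(f)$. In particular $c(a)=\chi(x_{a,l})$. So for all $a_i\in Z$ and $f:2^N\to2$,
\[
c\bigl(Gf(a_1\otimes\dots\otimes a_N)\bigr)=f(c(a_1),\dots,c(a_N)).
\]
Put $v_p=K_Wc(\omega_p)\in K_W2$. The last equation holds on the whole support of $\omega_p^{\boxtimes N}$, and therefore
\[
K_Wf(v_p^{\boxtimes N})=K_Wc\bigl(K_WGf(\omega_p^{\otimes N})\bigr).
\]
It follows that $v_p$ is a weak $p$-coin of the non-degenerate monad $K_W$.

The elements $v_p$ obtained in this way commute, since the operations $\omega_p$ do. By Lemma~\ref{eh}, at most one $p$ has $|Z_p|>1$. For every other $p$, the idempotent operation $\omega_p$ is a projection, that is, $\omega_p=\eta(a_p)$ with $a_p\in G2$. The unit $G\to K_WG$ is an embedding, so the $a_p$ are pairwise commuting coins of $G$.
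\end{proof}

\subsection{The hierarchy}

\begin{theorem}[Strict hierarchy]\label{hierarchy}
Let $p_0,\dots,p_n$ be distinct odd primes. The composite $L_{p_0}\cdots L_{p_n}$ of $n+1$ finite monads has no morphism to a non-degenerate composite of $n$ finite monads. In particular, it embeds into no composite of $n$ finite monads, although it embeds into $K_\RR K_\RR$.
\end{theorem}
\begin{proof}
We show by induction that a non-degenerate composite $T_1\cdots T_n$ of finite monads has pairwise commuting coins for at most $n$ primes. For $n=0$, the identity functor has no coin, because negation has no fixed point in $2$.

For $n>0$, let $G=T_2\cdots T_n$. Both $T_1$ and $G$ are non-degenerate, since the unit of $T_1G$ factors through each of their units. By Lemma~\ref{affine}, commuting coins of $T_1G$ for $k$ primes give such coins in $HG_{\mathrm a}$. By Lemma~\ref{layer}, they give commuting coins of $G$ for at least $k-1$ primes. Hence $k-1\le n-1$.

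On the other hand, each factor of $L_{p_0}\cdots L_{p_n}$ contributes a coin. These commute, because in any composite $FG$ the images of $u\in FX$ and $v\in GY$ do: their two products are $F(x\mapsto\eta(x)\otimes v)(u)$ and $F(x\mapsto v\otimes\eta(x))(u)$. This proves the first claim.

The target of an embedding of a non-degenerate functor is non-degenerate, which gives the second claim. The last one follows from Theorem~\ref{main}.
\end{proof}

The proof of Lemma~\ref{affine} shows how the construction of Section~\ref{sec2} escapes this bound. In $\mT1=R$, a product of two non-invertible elements can be $1$.

\section{Proof-theoretic semantics}\label{sec4}

Let $Q=K_\RR K_\RR$. Let $Q^\circ$ be its applicative subfunctor with $Q^\circ\varnothing=\varnothing$ and $Q^\circ X=QX$ for $X\neq\varnothing$. The formula $\Box\bot$ is inhabited in $Q$, and $\neg\Box\bot$ is inhabited in $Q^\circ$. So each model identifies all deductions under one of these two hypotheses. Together, however, they identify nothing beyond $\equiv$, in contrast with Example~\ref{one}.

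We use two known results. The first is Scherer's theorem \cite{scherer}: two terms of the simply typed $\lambda$-calculus with products, sums and the empty type are $\beta\eta$-equal iff they have the same denotation for all assignments of finite sets to atoms. The second is that every $\IEL$-deduction has a normal form with respect to detours, permutations and $\bot$-conversions \cite[\S3.1]{analytic}. After $\eta$-expansion, which at $\Box A$ replaces $n$ by $\bx{x}{n}{x}$, such a form belongs to the grammar
\begin{align*}
n&::=x\mid n\,t\mid\pi_in,\\
t&::=n\ \text{(of atomic type)}\mid\lambda x.t\mid\langle t,t\rangle\mid\mathsf{in}_it\mid\mathsf C_{x,y}(n,t,t)\mid\mathsf E(n)\mid\bx{\vec x}{\vec n}{t}.
\end{align*}

\begin{theorem}[Completeness]\label{complete}
Two deductions $t,s$ of the same sequent satisfy $t\equiv s$ iff they have the same denotation in $Q$, and the same denotation in $Q^\circ$, for all assignments of finite sets to atoms.
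\end{theorem}
\begin{proof}
One direction is soundness. Suppose that $t\not\equiv s$, with both terms in the above grammar. Let $\mathcal A$ be the finite set of formulas $A$ such that $\Box A$ occurs as a subformula in the sequent or in the deductions. Let $N\ge1$ bound the number of boxed premises of their modal rules.

\emph{Forgetting the modality.} Let $A^\flat$ result from $A$ by replacing each maximal subformula $\Box B$ with a fresh atom $q_B$. For $A_1,\dots,A_k,B\in\mathcal A$ with $0\le k\le N$, take a fresh variable
\[
b_{\vec A,B}:q_{A_1}\to\dots\to q_{A_k}\to(A_1^\flat\to\dots\to A_k^\flat\to B^\flat)\to q_B .
\]
Translate terms by $(\bx{\vec x}{\vec n}{u})^\flat=b_{\vec A,B}\,\vec n^{\,\flat}(\lambda\vec x.u^\flat)$, and homomorphically otherwise. The translation is undone by substituting $\Box B$ for $q_B$ and the modal rule for $b_{\vec A,B}$. So $t^\flat$ and $s^\flat$ are not $\beta\eta$-equal. By Scherer's theorem they differ in a finite model $M$, for some values $\beta_{\vec A,B}$ of the new variables and some environment $\rho_0$ for the old ones. We keep the $\beta_{\vec A,B}$ fixed.

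\emph{Choosing the model.} Consider the words $w=(A_1,m_1)\cdots(A_k,m_k)$ of any length, with $A_i\in\mathcal A$ and $m_i\in M(q_{A_i})$. Put
\[
FX=\coprod_w X^{M(A_1^\flat)\times\dots\times M(A_k^\flat)}.
\]
Concatenation of words and product of functions make $F$ applicative; it is a free applicative functor \cite{free}. It satisfies the hypotheses of Theorem~\ref{main}(2) with $\kappa=\aleph_0$. Let $G=Q^\circ$ if $F\varnothing=\varnothing$, and $G=Q$ otherwise. In both cases there is an embedding $\varphi:F\to G$. Interpret $\Box$ by $G$, and the original atoms as in $M$.

\emph{Comparing the interpretations.} By induction on the subformulas involved, we define maps
\[
e_A:M(A^\flat)\to\sem A,\qquad r_A:\sem A\to M(A^\flat).
\]
They are identities at atoms and at $\bot$, and they act componentwise at $\wedge$ and $\vee$. Further,
\begin{align*}
e_{A\to B}(f)&=e_B\circ f\circ r_A,& r_{A\to B}(g)&=r_B\circ g\circ e_A,\\
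e_{\Box B}(m)&=\varphi((B,m),e_B),& r_{\Box B}(\varphi(w,f))&=\beta_{\vec A,B}(\vec m)(r_B\circ f).
\end{align*}
The last clause applies to words $w$ of length at most $N$, and is unambiguous because $\varphi$ is injective.

Elsewhere $r_{\Box B}$ is arbitrary. For this we need $M(q_B)\neq\varnothing$ whenever $G\sem B\ne\varnothing$. If $\sem B\neq\varnothing$, apply $r_B$ and then $\beta_{(),B}$. If $\sem B=\varnothing$, then $F\varnothing\ne\varnothing$ by the choice of $G$. So some letter $(A,m)$ has $M(A^\flat)=\varnothing$, and we apply $\beta_{A,B}(m)$ to the empty function.

For all neutral terms $n$ and normal terms $u$ occurring in $t$ or $s$, and all environments $\rho$ in $M$, we claim that
\[
\sem n(e\rho)=e(M(n^\flat)\rho),\qquad r(\sem u(e\rho))=M(u^\flat)\rho .
\]
This follows by simultaneous induction on the grammar. The non-modal cases unfold the definitions; for $\mathsf E(n)$ no environment exists. For $\bx{\vec x}{\vec n}{u}$, put $m_i=M(n_i^\flat)\rho$ and $w=(A_1,m_1)\cdots(A_k,m_k)$. Since $\varphi$ is a morphism, the denotation at $e\rho$ is
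\[
\varphi\bigl(w,\ \vec a\mapsto\sem u(e\rho,e\vec a)\bigr).
\]
By the induction hypothesis, $r_{\Box B}$ sends this to $\beta_{\vec A,B}(\vec m)(\vec a\mapsto M(u^\flat)(\rho,\vec a))$, as required.

Consequently $\sem t(e\rho_0)$ and $\sem s(e\rho_0)$ have different images under $r$.
\end{proof}

\section*{Conclusion and related works}

For finitary belief modalities on sets that preserve injections, two monads suffice and one does not. If the monads must be finite, no fixed number of them suffices. The double and the quadruple negation that both appear in the translation of \cite{analytic} therefore behave quite differently on proofs.

Kakutani \cite{kakutani} observed that the CPS translation of the box interprets it by a monad, and pointed to a connection with applicative functors. That these are closed under composition goes back to McBride and Paterson \cite{applicative}. Lindley, Wadler and Yallop \cite{idioms} compare the calculi of applicative functors, arrows and monads.

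The closest representation theorem known to us is the Cayley embedding of Rivas and Jaskelioff \cite{cayley}. It places an applicative functor inside its own monoid of endomorphisms for Day convolution, and the action in Lemma~\ref{action} is a variant of that idea. Their target is built from the given functor and is not presented as a composite of monads. What removes the dependence on $F$ here is the freeness of the linearized module, together with Lemma~\ref{square}. For a single monad, representation by continuations is classical \cite{kock,filinski}. Stacked continuations are also used in natural language semantics \cite{towers}.

The no-go theorems of \cite{klin,zwart} exclude monad structures or distributive laws for particular composites. Theorem~\ref{hierarchy} concerns all morphisms into composites of a given length. The commutator in its proof is the one familiar from register programs \cite{benor}. The maps $e$ and $r$ of Section~\ref{sec4} follow the pattern of normalization by evaluation \cite{nbe}.

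Our embedding depends on choices of isomorphisms, and we do not claim that it is definable by a $\lambda$-term. We leave three questions open. Can ``finitary'' be weakened to ``accessible'' in Theorem~\ref{main}(1)? Does every finite, finitary applicative functor that preserves injections embed into \emph{some} composite of finite monads? And is there a counterpart of the embedding theorem for $\IEL$-categories other than $\Set$?

\begin{thebibliography}{99}

\bibitem{artemov}
S.~Artemov and T.~Protopopescu.
Intuitionistic epistemic logic.
\emph{The Review of Symbolic Logic}, 9(2):266--298, 2016.

\bibitem{towers}
C.~Barker and C.-c.~Shan.
\emph{Continuations and Natural Language}.
Oxford University Press, 2014.

\bibitem{benor}
M.~Ben-Or and R.~Cleve.
Computing algebraic formulas using a constant number of registers.
\emph{SIAM Journal on Computing}, 21(1):54--58, 1992.

\bibitem{nbe}
U.~Berger and H.~Schwichtenberg.
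An inverse of the evaluation functional for typed $\lambda$-calculus.
In \emph{Proceedings of LICS}, 1991.

\bibitem{free}
P.~Capriotti and A.~Kaposi.
Free applicative functors.
In \emph{Proceedings of MSFP}, 2014. arXiv:1403.0749.

\bibitem{filinski}
A.~Filinski.
Representing monads.
In \emph{Proceedings of POPL}, 1994.

\bibitem{kakutani}
Y.~Kakutani.
Calculi for intuitionistic normal modal logic.
arXiv:1606.03180, 2016.

\bibitem{klin}
B.~Klin and J.~Salamanca.
Iterated covariant powerset is not a monad.
In \emph{Proceedings of MFPS}, 2018.

\bibitem{kock}
A.~Kock.
On double dualization monads.
\emph{Mathematica Scandinavica}, 27:151--165, 1970.

\bibitem{kovacs}
L.~G.~Kov\'acs.
Semigroup algebras of the full matrix semigroup over a finite field.
\emph{Proceedings of the American Mathematical Society}, 116:911--919, 1992.

\bibitem{kuhn}
N.~J.~Kuhn.
Generic representation theory of finite fields in nondescribing characteristic.
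\emph{Advances in Mathematics}, 272:598--610, 2015. arXiv:1405.0318.

\bibitem{idioms}
S.~Lindley, P.~Wadler, and J.~Yallop.
Idioms are oblivious, arrows are meticulous, monads are promiscuous.
\emph{Electronic Notes in Theoretical Computer Science}, 229(5):97--117, 2011.

\bibitem{applicative}
C.~McBride and R.~Paterson.
Applicative programming with effects.
\emph{Journal of Functional Programming}, 18(1):1--13, 2008.

\bibitem{analytic}
C.~Perini Brogi.
An analytic calculus for intuitionistic belief.
arXiv preprint, 2021.

\bibitem{chl}
C.~Perini Brogi.
Curry--Howard--Lambek correspondence for intuitionistic belief.
\emph{Studia Logica}, 2021. arXiv:2006.02417.

\bibitem{cayley}
E.~Rivas and M.~Jaskelioff.
Notions of computation as monoids.
\emph{Journal of Functional Programming}, 27, 2017. arXiv:1406.4823.

\bibitem{scherer}
G.~Scherer.
Deciding equivalence with sums and the empty type.
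In \emph{Proceedings of POPL}, 2017. arXiv:1610.01213.

\bibitem{zwart}
M.~Zwart and D.~Marsden.
No-go theorems for distributive laws.
In \emph{Proceedings of LICS}, 2019.

\end{thebibliography}

\end{document}
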